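# Ergodic Dynamical Gibbs Sampling via a Universal Dequantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamical Gibbs sampler replaces random coordinate updates by an ODE. It preserves its target, but its ergodicity has been established only in two dimensions and for targets with factorized marginals. We show that in each dimension $n\ge3$, a single way of spreading discrete states over their cells makes the sampler ergodic for every positive discrete target and all positive coefficients. Time averages have error $O(T^{-1/2})$, and the law on a cross-section converges exponentially in total variation. We also prove that, for any nonzero coefficients, the unmodified sampler is ergodic for a generic continuous target.

## 1 Introduction

A Markov Chain Monte Carlo algorithm must preserve its target, and it must be ergodic. For stochastic algorithms the second property is usually easy to obtain. For deterministic algorithms it is the main difficulty.

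The dynamical Gibbs sampler of Neklyudov, Bondesan and Welling (2021) is a case in point. It moves all coordinates at once, the $i$-th with velocity $c_i/p(x_i\mid x_{\setminus i})$. A discrete target is first *dequantized*: the mass of each state is spread uniformly over a unit cube. Those authors proved that in 2D the sampler is ergodic exactly when $c_1,c_2$ are rationally independent. Their reduction to a rotation extends to $(n-1)$-wise independent targets, but not to general ones. They conjectured that ergodicity depends only on the coefficients.

This paper has two main results. First, for $n\ge3$ the conjectured independence of the target holds for all positive discrete distributions, once the uniform density on the cube is replaced by a suitable fixed density $\rho$. The same $\rho$ serves all targets, alphabet sizes and positive coefficients, and the discrete distribution is sampled without asymptotic bias. Second, for generic continuous targets no change is needed. Neither result requires rational independence.

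These are existence results. The density $\rho$ has structure at arbitrarily small scales, and we do not bound the cost of integrating the ODE. We make no ergodicity claim for the uniform dequantization.

## 2 Dynamical Gibbs Sampling with a Cell Density

Let $X=\prod_{i=1}^n\mathbb R/d_i\mathbb Z$ with integers $d_i\ge1$. Write $x=s+u$, where $s=\lfloor x\rfloor$ labels a *cell* and $u\in[0,1)^n$. The sets $\{x_i\in\mathbb Z\}$ are the *faces*. For a positive density $q$ put $q_{\setminus i}=\int q\,dx_i$. The dynamical Gibbs sampler of $q$ is

$$\frac{dx_i}{dt}=\frac{c_i}{q(x_i\mid x_{\setminus i})}=c_i\,\frac{q_{\setminus i}(x)}{q(x)}.\tag{1}$$

Solutions are absolutely continuous curves that satisfy (1) almost everywhere. The equation keeps its form under an increasing change of each coordinate separately.

**Definition 2.1.** A *regular pair* consists of a probability density $p$ on $X$ with a Lipschitz gradient on each cell, and a function $\pi$, constant on each cell, with $0<\pi\le p$. Given a density $\rho$ on $[0,1)^n$, we set

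$$q(x)=p(x)+\pi(s)\big(\rho(u)-1\big).\tag{2}$$

For a discrete target we take $\pi=p$, so that $q(x)=p(s)\rho(u)$.

**Theorem 1 (Universal dequantization).** *Let $n\ge3$ and $0<\epsilon\le1/2$. There is a smooth density $\rho\ge1-\epsilon$ on $[0,1)^n$, equal to $1$ for $u_n\le1-\epsilon$ and satisfying $\int_0^1\rho\,du_n=1$, such that the following holds for all $d$, all $c\in(0,\infty)^n$ and all regular pairs.*

*(a) The sampler of (2) has a unique forward solution from every point. It preserves $q$ and is ergodic.*

*(b) If $f$ is Lipschitz on each cell and the law of $x(0)$ has a bounded density relative to $q$, then*

$$\mathbb E\left|\frac1T\int_0^Tf(x(t))\,dt-\mathbb E_qf\right|^2\le\frac CT .$$

*(c) Suppose $x(0)$ is drawn from a cellwise Lipschitz density on $\{x_n=0\}$. Then the law at the $j$-th return to this set is within $C\lambda^j$ of $p_{\setminus n}$ in total variation.*

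*The constants $C<\infty$ and $\lambda<1$ may depend on all the data except $T$ and $j$.*

An invertible measure-preserving map conserves the distance in (c). So distinct trajectories must merge, and they do so on the faces $\{x_n\in\mathbb Z\}$. The density $\rho$ need not be bounded as $u_n\to1$. It can be made bounded if we tune it to the problem.

**Theorem 2 (Nearly uniform dequantization).** *Let $n\ge3$ and $0<\epsilon\le1/2$. For each positive discrete target $p$ and each $c\in(0,\infty)^n$, there is a continuous density $\rho$ on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with $|\rho-1|\le\epsilon$ such that (a)–(c) hold for $q=p(s)\rho(u)$.*

Both theorems are proved in Section 5.

### 2.1 An Example: Equal Coefficients

Take $d_i=c_i=1$ and $p=\pi=1$. The sampler of the uniform density is periodic, whereas the sampler of $q=\rho$ is ergodic. Thus the conjecture is false as a statement about all densities, and rational independence is not necessary for $n\ge3$. It is necessary for $n=2$, so our restriction on the dimension is sharp.

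In our construction, any $n-2$ coordinates are independent under $\rho$. Hence the hypothesis of $(n-1)$-wise independence in Lemma 4 of Neklyudov et al. cannot be weakened to $(n-2)$-wise independence.

## 3 Ergodicity for Continuous State Spaces

We start with the unmodified sampler. The positive continuous densities on $\mathbb T^n$ form a Baire space in the uniform topology. A property is *generic* if it holds on a countable intersection of dense open sets.

**Theorem 3 (Generic targets).** *Let $n\ge3$ and let all $c_i$ be nonzero. For a generic positive continuous density on $\mathbb T^n$, equation (1) defines a unique flow, which preserves the density and is ergodic.*

The proof is in Appendix A.3. The condition on $c$ is exact, since $c_i=0$ freezes $x_i$.

For a prescribed smooth target, one auxiliary variable suffices.

**Corollary 1.** *Let $p(y)$ be a positive $C^2$ density on $\mathbb T^m$, $m\ge2$, and let $0<\pi\le\min p$ be a constant. Then $q(y,z)=p(y)+\pi(\rho(y,z)-1)$ has $y$-marginal $p$, and its sampler satisfies (a)–(c) for all positive coefficients.*

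*Proof.* Apply Theorem 1 with $n=m+1$ and $d_i=1$. ∎

On $\mathbb R^n$ we follow Neklyudov et al. and glue $+\infty$ to $-\infty$ in each coordinate. The singularity of $\rho$ then lies at infinity.

**Corollary 2.** *Let $p$ be a smooth positive density on $\mathbb R^n$, $n\ge3$, and let $K$ be compact. There is a smooth positive density, equal to $p$ on $K$, whose sampler is ergodic for all positive coefficients.*

*Proof.* Map each coordinate to $(0,1)$ by $(1+\tanh x_i)/2$. Let $0\le\chi\le1$ be a smooth cutoff, compactly supported in the open cube and equal to $1$ on the image of $K$. Replace the transformed density $\tilde p$ by $\chi\tilde p+\alpha(1-\chi)$, where $\alpha>0$ normalizes it. This density and its minimum form a regular pair. Apply Theorem 1 with $\epsilon$ so small that $u_n\le1-\epsilon$ on the image of $K$, and map back. ∎

## 4 Ergodicity for Discrete State Spaces

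For $q=p(s)\rho(u)$ the sampler reads

$$\frac{dx_i}{dt}=\frac{c_i}{p(s_i\mid s_{\setminus i})\,\rho(u_i\mid u_{\setminus i})}.$$

As in the original algorithm, the target enters only through its conditionals at the current state. Each cell still has mass $p(s)$. By Theorem 1, the estimator that weights states by their holding times converges to $\mathbb E_pf$ from almost every starting point, with root mean square error $O(T^{-1/2})$. This covers every Ising model and Boltzmann machine with at least three spins, even with equal coefficients.

The density $\rho$ is an infinite sum. Its partial sums $\rho_K$ are smooth positive densities on $\mathbb T^n$, so they give invertible flows. Their asymptotic error vanishes as $K$ grows.

**Corollary 3 (Truncation).** *Fix a positive discrete target, positive coefficients and a function $f(s)$. Start the sampler of $p(s)\rho_K(u)$ from that density, and let $f_K^*$ be the infinite-time average of $f$. Then $\mathbb E|f_K^*-\mathbb E_pf|^2\to0$ as $K\to\infty$.*

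See Appendix A.4 for the proof.

## 5 Construction of the Cell Density

We build $\rho$ from thin layers that accumulate at $u_n=1$. Each layer oscillates so rapidly that it imitates a small random kick, though only in the weak operator topology. The later kicks act as a compact operator, and this turns weak approximation into approximation in norm. The deterministic sampler therefore inherits a spectral gap from a random one.

### 5.1 Layers

Put $m=n-1$, $y=(x_1,\dots,x_m)$ and $z=u_n$. A *problem* is a tuple $\theta=(d,c,p,\pi,f)$ as in Theorem 1. Let $\Theta_k$ be the set of problems such that $d_i\le k$, $c_i\in[1/k,k]$, $\pi\ge1/k$, and $p,\nabla p,f$ are bounded by $k$ and $k$-Lipschitz on each cell.

We use cellwise $C^1$ convergence for $p$ and uniform convergence for $f$. The sets $\Theta_k$ are then compact, increasing, and exhaust all problems. For Theorem 2, we keep in $\Theta_k$ only the problems with the given $d$, $c$ and $p=\pi$.

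Fix $k_0\ge100$ with $2^{-k_0}<\epsilon$ and $\Theta_{k_0}\neq\emptyset$. For $k\ge k_0$ put $z_k=1-2^{-k}$ and $\delta_k=4^{-k}$.

**Definition 5.1.** A *layer* at level $k$ is a sum $\phi=\sum_{i\le m}\phi_i$ of smooth functions on $\mathbb T^n$ with disjoint supports in $\{z_k<z<z_{k+1}\}$. Each $\phi_i$ is at least $-\epsilon$, does not depend on $u_i$, and has zero integral in each other variable.

We take $\rho=1+\sum_{k\ge k_0}\phi^k$, with one layer per level, and $\rho_K=1+\sum_{k_0\le k<K}\phi^k$. Then $\rho$ has the smoothness, lower bound and marginals claimed in Section 2. Moreover, $q_{\setminus n}=p_{\setminus n}$, and inside a layer $q_{\setminus i}=p_{\setminus i}+\pi_{\setminus i}\phi_i$ for $i\le m$. With $\mu=p_{\setminus n}$, equation (1) becomes

$$\frac{dy_i}{dz}=b_i+\gamma_i\phi_i,\qquad\frac{dt}{dz}=\frac q{c_n\mu},\qquad\text{where}\quad b_i=\frac{c_ip_{\setminus i}}{c_n\mu},\quad\gamma_i=\frac{c_i\pi_{\setminus i}}{c_n\mu}.\tag{3}$$

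On $\Theta_k$ we have $k^{-5}\le\gamma_i\le b_i\le k^5$.

Call a layer *admissible* if $\int_{z_k}^{z_{k+1}}|\phi|\,dz\le2^{-k}$ along every solution of (3), for every $\theta\in\Theta_k$. For such $\theta$, crossing the layer advances each $y_i$ by an amount in

$$\Delta_k=\big[k^{-5}2^{-k-2},\;k^52^{1-k}\big].\tag{4}$$

The left endpoint exceeds $5\delta_k$, and the right endpoints sum to less than $1/4$.

Let $Y=\{x_n\in\mathbb Z\}$. It has $d_n$ components, each an $m$-torus on which $\mu$ is a probability density. We identify every section $\{z=\text{const}\}$ with $Y$ through $(y,s_n)$.

**Lemma 1 (The flow).** *Between two heights in $[0,1)$, equation (3) defines a $\mu$-preserving homeomorphism of $Y$. This map and its inverse depend continuously on $\theta$. If all layers are admissible, then for every problem:*

- *forward solutions of (1) exist, are unique, and preserve $q$;*
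- *the return map $F:Y\to Y$ is continuous and preserves $\mu$;*
- *the return time is bounded above and away from zero.*

*Proof.* Below any height $z<1$, the field in (3) is cellwise Lipschitz, and its components lie in a compact subinterval of $(0,\infty)$. A solution thus meets the faces finitely often. This gives existence and uniqueness in both directions.

Now take solutions for converging data. By Arzelà–Ascoli, subsequences converge, and each limit again meets the faces finitely often. By dominated convergence it solves the limiting equation, and uniqueness identifies it. We call this the *stability argument*. It also allows an $o(1)$ error in the integrated equation.

The $i$-th component of the flux $(c_iq_{\setminus i})_i$ does not depend on $x_i$. So the flux is divergence free in each cell, and its normal component is continuous across faces. Applying the divergence theorem cell by cell, we see that maps between transversal sections preserve the flux measure. On horizontal sections this measure is $c_n\mu\,dy$.

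Each problem lies in $\Theta_k$ for all large $k$. Layer $k$ is then crossed in time $O(2^{-k})$, with displacement as in (4). Solutions therefore converge uniformly as $z\to1$, in bounded time, and continue uniquely from $z=0$. Thus $F$ is a uniform limit of $\mu$-preserving homeomorphisms. The lower bound on the return time follows from $q\ge p/2$.

Finally, describe a point of $X$ by its last position on $Y$ and the time elapsed since then. By (3), in these coordinates $q\,dx=c_n\mu\,dy\,dt$. This is the invariant measure of the suspension over $F$. ∎

### 5.2 Random cascades

Maps and Markov kernels act on densities through their transfer operators on $H=L^2(Y,dy)$. Let $H_0$ consist of the functions with zero integral on each component. By Jensen's inequality, a $\mu$-preserving kernel does not increase the norm $|g|_\theta=(\int g^2/\mu)^{1/2}$. On $\Theta_k$, its norm on $H$ is therefore at most $k^{3/2}$.

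Write $S_k$ for the transfer operator from $z_k$ to $z_{k+1}$. Define the *core*

$$D_k=\{y\in Y:\ 2\delta_k<u_j<1-2\delta_k\text{ for all }j\le m\}.$$

**Definition 5.2.** For $k\ge k_0$ and $\theta\in\Theta_k$, let $Q_k$ be a $\mu$-preserving Markov kernel that keeps $s_n$ fixed and advances each $y_i$ by an amount in $\Delta_k$. The chain $\xi_k,\xi_{k+1},\dots$ with kernels $Q_k,Q_{k+1},\dots$ has a limit $\xi_\infty$. Let $R_k$ be the transfer operator from $\xi_k$ to $\xi_\infty$, so that $R_k=R_{k+1}Q_k$. We call $(Q_k)$ a *random cascade* if the following hold on each $\Theta_k$.

- **(R1)** $Q_k$, $R_k$ and their adjoints are strongly continuous in $\theta$.
- **(R2)** $Q_k1_{D_k}$ is compact and norm continuous in $\theta$. The law $Q_k(y,\cdot)$ is continuous in total variation for $y\in D_k$.
- **(R3)** Along some sequence of admissible layers, $\sup_{\theta\in\Theta_k}|\langle(S_k-Q_k)g,g'\rangle|\to0$ for all $g,g'\in H$.

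Statements involving $H$ are read separately for each of the finitely many $d$ occurring in $\Theta_k$.

**Lemma 2 (Existence).** *A random cascade exists in the setting of Theorem 1. One also exists in the setting of Theorem 2, with layers in (R3) that satisfy $|\phi^k|\le\epsilon2^{-k}$.*

The two constructions are given in Appendices A.1 and A.2.

**Lemma 3 (Gap of a random cascade).** *The operator $R_k$ is compact and norm continuous on $\Theta_k$. There is $\lambda_k<1$ such that $|R_kg|_\theta\le\lambda_k|g|_\theta$ for all $g\in H_0$ and $\theta\in\Theta_k$.*

*Proof.* Suppose a coordinate of $\xi_l$ is within $2\delta_l$ of an integer. At any later level $l'$ it has advanced by an amount in $(5\delta_l,1/4)$, so it is more than $2\delta_{l'}$ from every integer. Each coordinate thus causes $\xi_l\notin D_l$ at most once. Hence $\xi_l\in D_l$ for some $l\in[k,k+m]$. Splitting according to the first such $l$ gives

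$$R_k=\sum_{l=k}^{k+m}R_{l+1}\,(Q_l1_{D_l})\,(Q_{l-1}1_{D_{l-1}^c})\cdots(Q_k1_{D_k^c}).$$

In each term, $Q_l1_{D_l}$ is compact and norm continuous. The factor to its left is strongly continuous, and the factors to its right have strongly continuous adjoints. So $R_k$ is compact and norm continuous.

Consequently, the $|\cdot|_\theta$-norm of $R_k$ on $H_0$ is attained, and it is continuous in $\theta$. It remains to show that $g\in H_0$ and $|R_kg|_\theta=|g|_\theta$ imply $g=0$.

Start the chain from normalized $\mu$, and put $Z=(g/\mu)(\xi_k)$. Since $\mathbb E[Z\mid\xi_\infty]=(R_kg/\mu)(\xi_\infty)$, equality of the norms makes $Z$ a function of $\xi_\infty$. The Markov property then gives, for every $l\ge k$,

$$Z=\mathbb E[Z\mid\xi_k,\dots,\xi_l]=g_l(\xi_l)$$

for some function $g_l$. So for almost every $y$, the function $g_{l+1}$ equals $g_l(y)$ almost surely under $Q_l(y,\cdot)$. By (R2), these laws overlap for nearby points of $D_l$. Hence $g_l$ is almost everywhere constant on each cube of $D_l$.

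From the cube in cell $s$, the chain has positive probability of entering the cube of $D_{l+1}$ in cell $s$: start with all $u_i\in(1/4,1/2)$. It also has positive probability of entering the cube in cell $s+e_j$: take instead $u_j\in(1-3\delta_l,1-2\delta_l)$. Therefore $g_{l+1}$ takes a single value on $D_{l+1}$ within each component of $Y$.

Since $\mathbb P(\xi_{l+1}\in D_{l+1})\to1$, the function $g/\mu$ is constant on each component. As $g\in H_0$, it is zero. ∎

### 5.3 Removing the randomness

*Proof of Theorems 1 and 2.* Take the cascade of Lemma 2. Let $U$ be the transfer operator of the shift $s_n\mapsto s_n+1$.

**A stronger norm.** For each $d$, let $\mathcal K\subset H$ consist of the unit ball of the cellwise Lipschitz functions, together with all vectors $k^{-2}UR_k(\theta)g$, where $k\ge k_0$, $\theta\in\Theta_k$ and $\|g\|\le1$. The vectors for a given $k$ form a precompact set of radius at most $k^{-1/2}$. So $\mathcal K$ is precompact.

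In an orthonormal basis, choose $j_1<j_2<\cdots$ such that $\sum_{j\ge j_r}g_j^2\le4^{-r}$ for all $g\in\mathcal K$. Define a Hilbert space $\mathcal B$ by

$$\|g\|_{\mathcal B}^2=\sum_{j<j_1}g_j^2+\sum_{r\ge1}2^r\sum_{j_r\le j<j_{r+1}}g_j^2.$$

Then $\mathcal B$ embeds compactly in $H$, and $\mathcal K$ is precompact in $\mathcal B$. In particular,

$$\|UR_k\|_{H\to\mathcal B}\le C_dk^2\quad\text{on }\Theta_k.\tag{5}$$

Put $\mathcal B_0=\mathcal B\cap H_0$. No layer has been chosen so far.

**Tolerances.** Let $P_k$ be the transfer operator from $z=0$ to $z_k$. It depends only on the layers below level $k$. Put $M_k=UR_kP_k$. Whatever those layers are, Lemma 3 and (5) give constants $C_k$ such that, on $\Theta_k$,

$$\|M_k^j\|_{\mathcal B_0\to\mathcal B_0}\le C_k\lambda_k^{j-1}\qquad(j\ge1).$$

Choose $\nu_k$ for which this bound is at most $1/4$ when $j=\nu_k$. Then choose $\eta_k>0$, with $\eta_{k+1}\le\eta_k/2$, so small that every operator on $\mathcal B_0$ within $2\eta_k$ of $M_k$ has a $\nu_k$-th power of norm at most $1/2$.

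**Choice of the layers.** Suppose the layers below level $k$ are fixed. Let $G_k(y)$ be the integral $\int f\,dt$ along the trajectory from $y\in Y$ to height $z_k$. By Lemma 1, the set

$$\mathcal C_k=\{P_kg:\|g\|_{\mathcal B}\le1,\ \theta\in\Theta_k\}\cup\{P_k(G_k\mu):\theta\in\Theta_k\}$$

is precompact in $H$. We claim that some layer from (R3) satisfies

$$\|UR_{k+1}(S_k-Q_k)g\|_{\mathcal B}\le\eta_k\qquad(g\in\mathcal C_k,\ \theta\in\Theta_k).\tag{6}$$

Otherwise, (6) fails along a subsequence of layers, at points $\theta_j\to\theta$ and $g_j\to g$. By (R3), the vectors $v_j=(S_k-Q_k)g_j$ tend weakly to zero. By Lemma 3, $UR_{k+1}(\theta_j)v_j\to0$ in $H$. These vectors lie in a multiple of $\mathcal K$, so they tend to zero in $\mathcal B$ too, a contradiction.

Fix such a layer and continue by induction. This defines $\rho$. In the setting of Theorem 2, the bound in Lemma 2 makes $\rho$ continuous on $\mathbb T^n$, with $|\rho-1|\le\epsilon$.

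**The spectral gap.** Fix any problem, say $\theta\in\Theta_k$, and let $L$ be the transfer operator of $F$. By (4), $M_l^*g\to g\circ F$ uniformly for continuous $g$. So $M_l\to L$ weakly. For $l\ge k$, the difference

$$M_{l+1}-M_l=UR_{l+1}(S_l-Q_l)P_l$$

has norm at most $\eta_l$ on $\mathcal B$, by (6). Hence $\|L-M_k\|_{\mathcal B\to\mathcal B}\le2\eta_k$. Since $L$ preserves $H_0$, the choice of $\eta_k$ gives

$$\|L^jg\|_{\mathcal B}\le C\lambda^j\|g\|_{\mathcal B}\qquad(g\in\mathcal B_0)\tag{7}$$

for some $\lambda<1$. Applying (7) to the initial density minus $\mu1_{\{x_n=0\}}$ proves (c).

**Time averages.** We may assume $\mathbb E_qf=0$, since the centered function defines another problem. Let $G=\lim G_l$ be the integral of $f$ up to the first return to $Y$. We have $\|G_{l+1}-G_l\|_\infty=O(2^{-l})$. So (5) and (6) give, for large $l$,

$$\|M_{l+1}(G_{l+1}\mu)-M_l(G_l\mu)\|_{\mathcal B}\le\eta_l+O(l^22^{-l}).$$

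This is summable. Thus the weak limit $L(G\mu)$ of $M_l(G_l\mu)$ belongs to $\mathcal B$.

Let $\bar G$ be the componentwise $\mu$-mean of $G$. Its values sum to zero, and $F$ permutes the components cyclically. So the Birkhoff sums of $\bar G$ are bounded.

For the remainder we use the martingale decomposition of Gordin (1969). We have $L((G-\bar G)\mu)\in\mathcal B_0$, so by (7) the functions

$$\Phi=\mu^{-1}\sum_{j\ge1}L^j\big((G-\bar G)\mu\big),\qquad G'=G-\bar G+\Phi-\Phi\circ F$$

lie in $L^2(\mu)$. They satisfy $L(G'\mu)=0$, so the $G'\circ F^j$ are reverse martingale differences. Doob's inequality and the bound $\|\max_{j\le\nu}|\Phi\circ F^j|\|_2\le\sqrt{\nu+1}\,\|\Phi\|_2$ yield

$$\Big\|\max_{j\le\nu}\Big|\sum_{i<j}G\circ F^i\Big|\Big\|_2=O(\sqrt\nu).$$

Up to a bounded error, $\int_0^Tf\,dt$ is such a sum with $O(T+1)$ terms, started at the last position on $Y$ before time zero. That position has a bounded density relative to $\mu$. This proves (b).

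Lipschitz functions are dense in $L^2(q)$, so (b) and the mean ergodic theorem give ergodicity. The rest of (a) is Lemma 1. ∎

## 6 Related Work

The closest works are Neklyudov et al. (2021) and Suzuki (2015). Suzuki proved correctness, for two spins and an irrational rotation number, of the chaotic Boltzmann machines of Suzuki et al. (2013). Neklyudov et al. introduced (1) and proved the ergodicity results recalled in Section 1. Both arguments reduce the dynamics to a rotation. We go further in three respects: 1) we treat arbitrary interactions in every dimension $n\ge3$; 2) we need no arithmetic condition; 3) we prove convergence rates. For a prescribed discrete target, the price is a different dequantization.

Murray and Elliott (2012) and Neal (2012) construct deterministic measure-preserving MCMC updates. Herded Gibbs (Bornn et al., 2013) attains the rate $1/T$ for independent and fully connected models by storing weights for each conditioning configuration. Gourevitch et al. (2026) give an ODE that reproduces the marginals of a discrete diffusion. These algorithms differ from (1).

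Several ideas in our proof are borrowed. Divergence-free fields that lose uniqueness through a cascade of scales go back to Aizenman (1978) and Depauw (2003). Brown (1966) showed that measure-preserving Markov operators are weak limits of invertible transformations. Choosing each frequency after the earlier ones is in the spirit of Anosov and Katok (1970). Mixing by random shears was studied by Pierrehumbert (1994) and by Blumenthal et al. (2022). Our task was to realize such kicks through the marginals of one density, for all targets and coefficients at once, and to retain a spectral gap in the limit.

Theorem 3 follows the scheme of Oxtoby and Ulam (1941), with generic uniqueness as in Orlicz (1932). Bianchini and Zizza (2021) proved generic ergodicity and density of exponential mixing for rough time-dependent incompressible fields. Such results do not apply to the much smaller family (1), whose $i$-th flux cannot depend on $x_i$.

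## 7 Conclusion

In each dimension $n\ge3$, one dequantization makes dynamical Gibbs sampling ergodic for all positive discrete targets and all positive coefficients, with the Monte Carlo rate in ODE time. For generic continuous targets, the original sampler is ergodic as soon as no coefficient vanishes.

Several questions remain. Can the universal density be bounded, or explicit? Do finitely many layers give exact ergodicity for a given target? How do the constants grow with $n$? Is there a universal dequantization with error $1/T$?

## A Proofs

In A.1 and A.2 we fix a level $k$. For a direction $i\le m$, let $J=\{1,\dots,m\}\setminus\{i\}$. This set is nonempty because $n\ge3$. Take a smooth $\chi_0:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to $1$ on $[\delta_k,1-\delta_k]$. Put $\chi=\prod_{j\in J}\chi_0(u_j)$.

### A.1 A cascade for all problems

We place mass on a thin slanted wall parallel to $e_i$. Every trajectory that crosses it is pushed in direction $e_i$. We choose a small height $h$, then a small amplitude $a$, and finally large integer frequencies $N$.

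**The layer.** Direction $i$ uses the window $I_i=(z_k+(i-1)h,\,z_k+ih)$, where $mh<2^{-k-1}$. Let $\iota:\mathbb T\to[0,1]$ be smooth, with $\iota(v)=v$ on the support of $\chi_0$. Define

$$\zeta(y)=z_k+\Big(i-\frac13\Big)h-\frac h{3m}\sum_{j\in J}\iota(u_j).$$

For small $h$, we have $|b\cdot\nabla\zeta|\le1/2$ on $\Theta_k$.

Let $\tau(v)=2\operatorname{dist}(v,\mathbb Z)$, and let $\tau_N$ be its mollification at scale $1/N$. Fix $j_0\in J$ and a smooth probability density $\psi$ compactly supported in $(0,1)$. The wall is

$$W=a\,\chi\,\tau_N(Nu_{j_0})\,N^2\psi\big(N^2(z-\zeta)\big)\ge0 .$$

To cancel its marginals, put $E_jg=\int_0^1g\,du_j$ for $j\in J$, and $E_ng=\beta(z)\int_0^1g\,dz$. Here $\beta$ is a smooth probability density compactly supported in $I_i$. These operators are commuting projections. For large $N$, the function

$$\phi_i=\prod_{j\in J\cup\{n\}}(1-E_j)\,W$$

is smooth, supported in the window, independent of $u_i$, and has zero integral in each other variable.

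We claim that, uniformly as $N\to\infty$,

$$\phi_i-W=aV_i+a\sum_rA_r\cdot\big(\tau(N\ell_r)-\tfrac12\big)+o(1).\tag{8}$$

The sum is finite, and $V_i,A_r$ are smooth functions of $(u_J,z)$ that do not depend on $a$ or $N$. Each $\ell_r$ is a nonconstant affine function of $(u_J,z)$ whose nonzero slopes have a common sign.

Indeed, $E_nW=a\beta\chi\tau_N(Nu_{j_0})$ has this form. For $j\in J$, let $u^*$ be $u$ with $u_j$ replaced by the solution of $z=\zeta$, where $\zeta$ is given by its affine formula on the support of $\chi$. A change of variables gives

$$E_jW=\frac{3ma}h\,\chi(u^*)\,\tau(Nu^*_{j_0})+o(1),$$

which also has this form. A further projection keeps the form of an oscillating term if $\ell_r$ does not involve the integration variable. Otherwise it makes that term $o(1)$. Expanding the product proves (8).

For small $a$ and large $N$ we thus have $|\phi_i-W|\le\epsilon$. Since $\partial_i\zeta=0$, trajectories in the window satisfy

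$$\frac{d(z-\zeta)}{dz}=1-b\cdot\nabla\zeta\ge\frac12 .$$

They cross the wall once, and $\int W\,dz\le2a$ along them. So $\sum_i\phi_i$ is an admissible layer when $m(2a+h)\le2^{-k}$.

**The random kernel.** Let $\omega\in[0,1]^m$. In window $I_i$, follow $dy/dz=b+a\gamma_iV_ie_i$. On reaching the surface $z=\zeta$, make a jump in $y_i$ by solving

$$\frac{dy_i}{dv}=\kappa:=\frac{\gamma_i}{1-b\cdot\nabla\zeta},\qquad0\le v\le a\chi\,\omega_i .$$

Above the last window, follow $dy/dz=b$ up to $z_{k+1}$. Call the resulting map $\Psi_{k,\omega}$. Let $Q_k$ be the kernel obtained by drawing $\omega$ uniformly.

The function $\chi$ vanishes near the faces $y_j\in\mathbb Z$, $j\in J$. So $\Psi_{k,\omega}$ is a homeomorphism. By the stability argument, it and its inverse are jointly continuous in $(a,\theta,\omega,y)$.

The drift preserves flux, as in Lemma 1. The flux density on the surface is $\mu(1-b\cdot\nabla\zeta)$. Its product with $\kappa$ is $c_i\pi_{\setminus i}/c_n$, which does not depend on $y_i$. Hence the jump preserves flux too, and $\Psi_{k,\omega}$ preserves $\mu$.

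For small $h$ and $a$, we have $a\|V_i\|_{C^1}\le1/2$, and the displacements lie in $\Delta_k$. We may also assume that each coordinate advances by less than $\delta_k$ across the $m$ windows together.

**Property (R2).** A path from $y\in D_k$ crosses all windows inside one cell, in the region where the cutoffs equal $1$. Let $\Gamma_y(\omega)$ be its position above the last window. The maps between consecutive surfaces have derivative $I+O(h)$, and the jumps have derivative $I+O(a)$ in the position. The $i$-th jump has derivative $a\kappa e_i$ in $\omega_i$. Uniformly on $\Theta_k$, therefore,

$$\partial_\omega\Gamma_y=a\big(\operatorname{diag}(\gamma_1(y),\dots,\gamma_m(y))+O(h+a)\big).$$

For small $h$ and $a$, the map $\Gamma_y$ is a $C^1$ embedding of the cube, and it depends continuously on $(y,\theta)$ in $C^1$. By the change of variables formula, the law of $\Gamma_y(\omega)$ has a uniformly bounded density. When $(y,\theta)$ converges, this density converges pointwise off the boundary of the limiting image, and hence in $L^2$.

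The corresponding operator on $L^2(D_k)$ is thus Hilbert–Schmidt and norm continuous in $\theta$. Composing with the remaining homeomorphism gives (R2).

**Property (R1).** The transfer operator of a $\mu$-preserving homeomorphism $\Psi$ is $g\mapsto\mu\cdot(g/\mu)\circ\Psi^{-1}$. Its adjoint is $g\mapsto g\circ\Psi$. Both are strongly continuous in $\theta$ when $\Psi^{\pm1}$ are continuous in $\theta$, by approximation with continuous functions. Averaging over $\omega$ proves (R1) for $Q_k$.

For $R_k$, let $\Psi^{k,l}$ be the map from $z_k$ to $z=1$ that uses the random maps at levels $k,\dots,l$ and the field $b$ afterwards. Choose the amplitudes in increasing order of the level. At level $l$, make $a$ so small that, for each $k\le l$, the maps $\Psi^{k,l}$ and $\Psi^{k,l-1}$ are within $2^{-l}$ of each other, and so are their inverses. By compactness, this can be done uniformly over $\Theta_k$ and all noise values.

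The limit $\xi_k\mapsto\xi_\infty$ is then a $\mu$-preserving homeomorphism, continuous in $\theta$ together with its inverse. Averaging proves (R1) for $R_k$.

**Property (R3).** Consider one window, and let $N\to\infty$ and $\theta_N\to\theta$ in $\Theta_k$.

Along a trajectory, $d\ell_r/dz$ is a combination of $1$ and the $b_j$, $j\in J$, with coefficients of one sign. It is therefore bounded away from zero. The function $\gamma_iA_r/(d\ell_r/dz)$ is cellwise Lipschitz, and trajectories are monotone and of bounded length. Its variation along them is thus bounded uniformly in $N$. Integration by parts in each cell shows that the oscillating terms in (8) contribute $O(1/N)$ over any interval. Outside the wall, the stability argument now gives convergence to the drift $b+a\gamma_iV_ie_i$.

Label each trajectory by the point $y$ at which it meets $z=\zeta$, and assume $y$ is not on a face. Inside the wall, $z$ and $y_J$ change by $O(N^{-2})$, and

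$$\frac{dy_i}\kappa=W\,d(z-\zeta)+O(1)\,dz .$$

Hence $\int dy_i/\kappa=a\chi\,\tau(Ny_{j_0})+o(1)$. Up to $o(1)$, the wall performs the jump with $\omega_i=\tau(Ny_{j_0})$.

Let $y_N^-$ and $y_N^+$ be the points at which this trajectory enters and leaves the window. Let $y^-$ and $y^+(\omega_i)$ be the corresponding points for the random map. We have shown that $y_N^-\to y^-$, and that the distance from $y_N^+$ to $y^+(\tau(Ny_{j_0}))$ tends to zero.

The flux densities $\sigma_\theta=\mu(1-b\cdot\nabla\zeta)$ depend on $N$ only through $\theta_N$. Also, $\tau$ maps Lebesgue measure on the circle to the uniform law. So, for continuous $g,g'$, periodic averaging gives

$$\int g(y_N^-)\,g'(y_N^+)\,\sigma_{\theta_N}\,dy\longrightarrow\int\!\!\int_0^1g(y^-)\,g'(y^+(\omega_i))\,d\omega_i\,\sigma_\theta\,dy .$$

Thus the deterministic operator $S^{(i)}$ of the window converges weakly to the random one $Q^{(i)}$. The convergence is uniform on $\Theta_k$, because the sequence $\theta_N$ was arbitrary. By boundedness, it is also uniform over compact sets of test vectors.

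Finally, write

$$S^{(m)}\cdots S^{(1)}-Q^{(m)}\cdots Q^{(1)}=\sum_iQ^{(m)}\cdots Q^{(i+1)}\big(S^{(i)}-Q^{(i)}\big)S^{(i-1)}\cdots S^{(1)}.\tag{9}$$

Choose the frequencies of the windows in increasing order of $i$. Once the earlier ones are fixed, the $i$-th term tests $S^{(i)}-Q^{(i)}$ against compact sets of vectors as $\theta$ ranges over $\Theta_k$. So (9) can be made arbitrarily small on any finite set of test pairs. Running through a countable dense set, and composing with the remaining homeomorphism, gives (R3). ∎

### A.2 A cascade for one discrete target

Now $b$ and $\gamma$ are constant on cells, and we can use waves of small amplitude that travel with the flow. Only $f$ varies in $\Theta_k$, and the operators do not involve $f$. So (R1) is automatic.

Give each pair $(i,s)$ of a direction and a cell its own window. Place all windows in a block just above $z_k$, so thin that each coordinate advances by less than $\delta_k$ across it whenever $|\phi|\le1$. Let $0\le\beta(z)\le1$ be a nonzero smooth bump in the window of $(i,s)$. Put

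$$\alpha(s)=\sum_{j\in J}b_j(s)>0,\qquad\ell=\sum_{j\in J}u_j-\alpha(s)z,\qquad a=\epsilon2^{-k-1}.$$

In this window set

$$\phi_i=-\frac a{\alpha(s)}\operatorname{Re}\Big[(\mathrm iN)^{-m}\,\partial_z\prod_{j\in J}\partial_j\big(\beta\chi e^{\mathrm iN\ell}\big)\Big]=a\beta\chi\cos(N\ell)+O(1/N).$$

The first expression has zero integral in each of its variables. The second gives $|\phi_i|\le\epsilon2^{-k}$ for large $N$. So these functions form an admissible layer.

For each window, consider the joint law of the starting point and the displacement under normalized $\mu$. Pass to a subsequence of $N$ along which these laws converge, and disintegrate the limit. This gives a $\mu$-preserving kernel with the same displacement bounds, whose operator is the weak limit of the window operators. Let $Q_k$ be the composition of these kernels, followed by the unperturbed flow up to $z_{k+1}$. The telescoping argument (9) gives (R3).

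It remains to identify the kernel on paths that start in $D_k$. Such a path stays in one cell $s'$, with $\chi=1$. In the window of $(i,s)$, the phase $\ell$ has constant derivative $\alpha(s')-\alpha(s)$ along it. If this is nonzero, the extra displacement tends to zero. Otherwise the extra displacement is

$$a\gamma_i(s')\Big(\int\beta\,dz\Big)\cos(N\ell_0)\,e_i+o(1),$$

where $\ell_0$ is a nonconstant affine function of the starting point. In the limit, $N\ell_0$ modulo $2\pi$ is uniform and independent of that point. We use this version of the kernel on these paths.

The second case occurs for every $i$, at least when $s=s'$. So on each cube of $D_k$, the block acts by convolution with a fixed absolutely continuous law. Such a convolution is compact on $L^2$ of a torus, by the Riemann–Lebesgue lemma. Its translates are continuous in total variation. This proves (R2) and completes the proof of Lemma 2. ∎

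### A.3 Generic continuous targets

By reflecting coordinates, we may assume $c_i>0$. Let $f_1,f_2,\dots$ be dense in $C(\mathbb T^n)$. For a density $p$ with unique forward solutions, put

$$e(p,f,T)=\int\Big|\frac1T\int_0^Tf(x(t))\,dt-\mathbb E_pf\Big|\,p(x_0)\,dx_0 .$$

Call a smooth positive density $p'$ *$r$-good* if there is $T\ge r$ with $e(p',f_j,T)<1/r$ for all $j\le r$.

**Good densities are dense.** Approximate a positive continuous $p$ uniformly by a step density on a fine grid. Rescale the grid to unit cells, apply Theorem 2, and scale back. We obtain a cellwise continuous density $q$, uniformly close to $p$, with unique forward solutions and an ergodic sampler. So $e(q,f_j,T)<1/r$ for some $T\ge r$ and all $j\le r$.

Fine mollifications of $q$ remain uniformly close to $p$. Their velocities are bounded above and away from zero, and converge locally uniformly off the faces. By the stability argument, their solutions converge to those of $q$ on $[0,T]$. All sufficiently fine mollifications are therefore $r$-good.

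**The generic set.** Let $p'$ be $r$-good with time $T$. By Gronwall's inequality, $p'$ has an open neighborhood of radius less than $1/r$ with the following property. For $p$ in this neighborhood, any solution $x$ for $p$ and the solution $x'$ for $p'$ from the same point satisfy

$$|x(t)-x'(t)|<1/r,\qquad|f_j(x(t))-f_j(x'(t))|<1/r\qquad(|t|\le T,\ j\le r).$$

The union $\mathcal U_r$ of these neighborhoods is open and dense.

Let $p\in\bigcap_r\mathcal U_r$, with associated smooth densities $p_r$ and times $T_r\ge r$. Solutions for $p$ exist by Peano's theorem. Two solutions from the same point stay within $2/r$ of each other on $[-r,r]$, for every $r$, so they coincide. The resulting flow is the locally uniform limit of flows that preserve $p_r$, and $p_r\to p$ uniformly. Hence it preserves $p$.

Finally, $e(p,f_j,T_r)\to0$ for each $j$. By the ergodic theorem, every $f_j$ has a constant limiting time average. So the flow is ergodic, which proves Theorem 3. ∎

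### A.4 Truncation

Assume $\mathbb E_pf=0$. Zero is an admissible layer, so Lemma 1 applies to $\rho_K$, with return times bounded above and below uniformly in $K$. Let $F^{(K)}$ be its return map, and let $G^{(K)}$ be the integral of $f$ up to the first return.

The truncated and full trajectories agree up to height $z_K$. Hence $F^{(K)}\to F$ and $G^{(K)}\to G$ uniformly. All these maps preserve $\mu$, so $G^{(K)}\circ(F^{(K)})^j\to G\circ F^j$ in $L^2(\mu)$ for each $j$.

The limiting Birkhoff average $G_K^*$ is the orthogonal projection of any finite Birkhoff average onto the invariant functions. For every $\nu$, therefore,

$$\limsup_{K\to\infty}\|G_K^*\|_2\le\Big\|\frac1\nu\sum_{j<\nu}G\circ F^j\Big\|_2=O(\nu^{-1/2}).$$

Thus $\|G_K^*\|_2\to0$. The average $f_K^*$ equals $G_K^*$ divided by the average return time along the trajectory. The uniform bounds on the return times now give Corollary 3. ∎
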